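# A short proof of asymptotic linearization for high-dimensional nonlinear source mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear encoders can recover independent sources from nonlinear mixtures if the mixtures are sufficiently numerous. Isomura and Toyoizumi described this phenomenon by the asymptotic linearization theorem, which they derived through formal series expansions. Here we give a short, rigorous proof by averaging over the Gaussian mixing weights before averaging over the sources. Each output is then a sum of independent terms, and one second-order expansion of a Gaussian density supplies all the moments needed. We obtain the reconstruction error, the conditional Gaussian law of each output, and the fluctuations of its mean, variance and covariances. Some constants and ranges of validity in the original statement are incorrect, and we prove the corrected statement. The same expansion shows that principal component analysis finds a suitable encoder without access to the sources. The nonlinearity may be discontinuous, and the sources may be discrete or skewed.

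## Introduction

Blind source separation (BSS) asks for the independent causes of a signal when only their mixture is observed. For nonlinear mixtures, independence alone does not determine these causes [1]. Isomura and Toyoizumi [2] found that the obstacle disappears when many sources pass through a wide random layer. Their main result, the asymptotic linearization theorem, describes how closely a linear encoder reproduces the sources. Their second theorem says that principal component analysis (PCA) finds this encoder up to a rotation, which leaves a linear BSS problem.

The derivation in [2] holds the weights fixed and averages over the sources. It treats the arguments of the nonlinearity as Gaussian, inserts a covariance series into a double Taylor series, and reads off Gaussian laws from two moments. The journal version [3] reformulates the theorem for the PCA encoder. It uses a correction to the central limit theorem, the spectra of Hadamard powers, and eigenvector perturbation. We know of no other proof of either formulation.

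Reversing the two averages removes the need for these tools. For fixed sources, the arguments of the nonlinearity are exactly Gaussian and are independent across bases. This viewpoint is standard for single-index models. It goes back to Brillinger [4], and Plan, Vershynin and Yudovina [5, Proposition 1.1] use it to compute the mean squared error of the same linear estimator for a fixed signal. Related inversion results for random networks appear in [6].

Those results do not give the output distribution for a fixed network. To obtain it, we use two independent copies of the sources, following the second-moment method of Diaconis and Freedman [7], and Hoeffding's decomposition of a double sum [8]. For PCA, we expand a kernel to finite order and bound an off-diagonal remainder in Frobenius norm, as El Karoui did for kernel matrices [9]. Hu and Lu [10, Lemma 5] prove a related covariance approximation for Gaussian inputs.

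## Results

### The linear encoder as a sum of independent terms

Write $d\equiv N_s$ for the number of sources and $n\equiv N_f$ for the number of bases. All limits are taken as $d\to\infty$ and $n/d\to\infty$. The inputs and outputs are

$$x=Bf(As+a),\qquad u=W(x-\mathrm E[x]). \tag{1}$$

The entries of $A\in\mathbb R^{n\times d}$ and $a\in\mathbb R^n$ are independent $\mathcal N[0,1/d]$ variables. The sources are independent and identically distributed (i.i.d.), with a fixed law that has mean zero, variance one and finite moments. Put $\tau\equiv\mathrm E[s_1^3]$ and $\nu\equiv\mathrm E[s_1^4]-1$. We write $\mathrm E$ for the average over sources, $\langle\bullet\rangle$ for the average over $A,a$, and an overbar for the average over a standard Gaussian $\xi$.

The function $f$ is measurable, grows at most polynomially, and has $c\equiv\overline{\xi f(\xi)}\ne0$. Odd powers, the sign function and ReLU all qualify. Define $F$ and $\varphi$ by

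$$F(y)\equiv\frac{f(y)-\overline f}{c}=y+\varphi(y),\qquad\text{so that}\qquad\overline{\varphi}=\overline{\xi\varphi}=0. \tag{2}$$

Set $\alpha\equiv\overline{F^2}$, $\beta\equiv\overline{\xi^2\varphi}$ and $\gamma\equiv\overline{\xi^3\varphi}$. For smooth $f$, we have $c=\overline{f'}$, $\beta=\overline{f''}/c$ and $\gamma=\overline{f'''}/c$.

The vectors $g_j\equiv\sqrt d\,(a_j,A_{j1},\dots,A_{jd})$ are independent copies of a standard Gaussian vector $g$, whose coordinates we number $0,\dots,d$. Throughout, $j,j'$ label these copies and $i,k,l,l'$ label coordinates. With $t\equiv(1,s)/\sqrt d$, the $j$-th basis is $f(g_j\cdot t)$. Define

$$m_i\equiv\sqrt d\,\langle g_i\varphi(g\cdot t)\rangle,\qquad X_i(g)\equiv g_iF(g\cdot t)-\langle g_iF(g\cdot t)\rangle,\qquad S_i\equiv\frac1{\sqrt n}\sum_jX_i(g_j).$$

When $B^TB=I$ and $W=\frac d{cn}A^TB^T$, substitution in (1) gives the exact identity

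$$u_i=U_i-\mathrm E[U_i],\qquad U_i=s_i+m_i+\sqrt{d/n}\;S_i. \tag{3}$$

The error therefore has two parts. The term $S_i$ is a normalized i.i.d. sum over bases. The term $m_i$ does not depend on the weights, and we will see that it is close to $\gamma s_i\varepsilon/2$, where $\varepsilon\equiv|t|^2-1$ is, up to a constant, an i.i.d. sum over sources.

### Asymptotic linearization theorem

Fix the values of $s_i$ and $s_k$, allowing $i=k$. Let

$$\mu_i\equiv\mathrm E[u_i\,|\,s_i,A,a],\qquad C_{ik}\equiv\mathrm{Cov}[u_i,u_k\,|\,s_i,s_k,A,a],\qquad\sigma_i^2\equiv C_{ii},$$

$$v_{ik}\equiv\frac{\alpha d}{n}\delta_{ik}+\frac{\nu\gamma^2s_is_k}{4d}.$$

**Theorem 1 (asymptotic linearization).** *If $B^TB=I$ and $W=\frac d{cn}A^TB^T$, then*

$$\langle\mathrm E[(u_i-s_i)^2]\rangle=\frac{\alpha d}n+\frac{\nu\gamma^2}{4d}+o\Big(\frac dn+\frac1d\Big). \tag{4}$$

*Moreover:*

*(a) The conditional mean satisfies $\langle\mu_i\rangle=s_i+O(1/d)$ and $\sqrt n\,(\mu_i-\langle\mu_i\rangle)\Rightarrow\mathcal N[0,2s_i^2]$.*

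*(b) The conditional variances and covariances satisfy $\langle C_{ik}\rangle=v_{ik}+O(\delta_{ik}\sqrt d/n+1/n+d^{-3/2})$ and*

$$C_{ik}-\langle C_{ik}\rangle=\frac{\sqrt d}{n}Z_1+\frac1{\sqrt{nd}}Z_2.$$

*Here $(Z_1,Z_2)$ converges in law to a pair of independent centered Gaussians with variances*

$$1+\delta_{ik}\qquad\text{and}\qquad\tfrac1{16}(1+\delta_{ik})(s_i^2+s_k^2)\,\gamma^2(4\tau^2+\beta^2\nu^2).$$

*(c) If $d^2v_{ii}\to\infty$, the law of $(u_i-\mu_i)/\sigma_i$ given $s_i,A,a$ converges weakly to $\mathcal N[0,1]$, in probability over $A,a$. The condition holds whenever $\nu\gamma s_i\neq0$ or $n\ll d^3$.*

This addresses every assertion of Theorem 1 in [2]. That theorem is false as printed, and the following differences are necessary. In the examples we use $m_i=s_i\langle\varphi'(g\cdot t)\rangle$, which follows from Gaussian integration by parts.

1. To leading order, the conditional variance in [2] is $v_{ii}$ with $\nu$ replaced by its Gaussian value 2. For $f(y)=y^3$ and sources $\pm1$, that formula has a floor of $2/d$. But then $m_i=s_i/d$, so (3) gives $\langle\sigma_i^2\rangle=O(d/n)$.

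2. The variance of $\sigma_i^2$ is given in [2] as $d/n^2$. For linear $f$, however, $n^2\sigma_i^2$ is a product of independent $\chi^2_n$ and $\chi^2_{d-1}$ variables, so the variance is asymptotic to $2d/n^2$.

3. The terms $Z_2$ and $v_{ik}$ ($i\ne k$) are absent from [2]. They are negligible for $n\ll d^2$ and $n\ll d^{3/2}$, respectively, and in the latter range (b) gives the covariance law $\mathcal N[0,d/n^2]$ of [2]. Part (b) shows that they cannot be omitted in general.

4. Take $f(y)=y+(y^5-10y^3+15y)$ and $\nu s_i\ne0$. Then $m_i=15s_i\varepsilon^2$, which dominates the error for $n\gg d^3$ and has a chi-square limit after rescaling. So (c) needs a condition. This example also has $\langle\mu_i\rangle=s_i+15\nu s_i/d+O(d^{-2})$, whereas the centering in [2] is $s_i+O(d^{-2})$. In general both centerings equal $s_i+O(1/d)$, so they are interchangeable in (a) when $n\ll d^2$.

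### PCA finds the encoder from the inputs alone

Now let $B$ be any $N_x\times n$ matrix, possibly dependent on $A,a$, for which $B_\parallel\equiv BA(A^TA)^{-1/2}$ has rank $d$. Put $R\equiv\|B\|/\sigma_{\min}(B_\parallel)$, where $\|\bullet\|$ is the operator norm and $\sigma_{\min}$ is the least singular value. Let the diagonal matrix $\Lambda$ contain the $d$ largest eigenvalues of $\mathrm{Cov}[x]$, and let $P$ contain corresponding orthonormal eigenvectors.

**Theorem 2 (eigenvalue decomposition).** *Suppose that $\beta=0$ and $\theta^2\equiv R^2(d/n+d^{-1/2})\to0$ in probability. Then*

$$\Big\|P\Lambda P^T-\frac{c^2n}dB_\parallel B_\parallel^T\Big\|=o_P\Big(\frac nd\|B_\parallel\|^2\Big). \tag{5}$$

*For $W=\Lambda^{-1/2}P^T$, there is an orthogonal matrix $Q$ such that*

$$\|\mathrm{Cov}[u-Qs]\|=O_P(\theta^2),\qquad\frac1d\mathrm E|u-Qs|^2=O_P\Big(R^2\Big(\frac dn+\frac1d\Big)\Big). \tag{6}$$

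The hypotheses hold when $f$ is odd and $R$ is bounded, which is the setting of Theorem 2 in [2]. The last bound in (6) gives, in mean square per output, the error rate that concludes the theorem in [3].

## Discussion

The two terms in (4) have separate origins. The first is the sampling error of $n$ random bases. The second comes from fluctuations in the length of the source vector, which change the gain of the nonlinearity. This explains why the fourth moment of the sources enters the answer.

We do not identify the finer law of $Z_2$ when its limiting variance vanishes, or derive the explicit error covariance proposed in [3] for the PCA encoder. Both theorems concern population averages. Finite samples and the subsequent independent component analysis are separate questions.

## Methods

Besides the classical central limit theorem (CLT) and its Lyapunov form, we use three standard facts.

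- For i.i.d. centered $z_l$ and $p\ge2$, we have $\|\sum_lw_lz_l\|_{L^p}\le C_p|w|\,\|z_1\|_{L^p}$ (the Marcinkiewicz–Zygmund inequality).
- If the characteristic functions of random probability measures converge pointwise in probability to that of a fixed law, the measures converge weakly in probability to that law [7].
- The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$ [11]. Hence $\|(d/n)A^TA-I\|\to0$ in probability.

### Expansion of the Gaussian density

**Lemma 1.** *Let $\Phi$ be a measurable function of polynomial growth in a fixed number of variables, and let $Z\sim\mathcal N[0,I+\Delta]$. Up to an error of at most $C(\|\Delta\|^3+\|\Delta\|^C)$, the mean of $\Phi(Z)$ equals*

$$\overline{\Phi(\xi)\Big(1+\tfrac12(\xi^T\Delta\xi-\mathrm{tr}\Delta)+q(\xi)+\tfrac18(\xi^T\Delta\xi)^2\Big)}.$$

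*Here $q$ is a polynomial of degree at most two with coefficients bounded by $C\|\Delta\|^2$, and $C\ge3$ depends only on $\Phi$.*

*Proof.* For $\|\Delta\|>1/4$, take $q=0$ and use polynomial growth. Otherwise, the density of $Z$ relative to $\xi$ is $e^\ell$, where

$$\ell(y)=\tfrac12y^T\big(I-(I+\Delta)^{-1}\big)y-\tfrac12\log\det(I+\Delta).$$

This equals $\frac12(y^T\Delta y-\mathrm{tr}\Delta)$ plus a quadratic polynomial with coefficients $O(\|\Delta\|^2)$. Also $|\ell|\le|y|^2/6+C$. Expanding $e^\ell$ to second order gives the stated polynomial, with remainder at most $C\|\Delta\|^3(1+|y|)^6e^{|y|^2/6}$. This remainder is integrable against $|\Phi|$ times the standard Gaussian density. ∎

Let $s'$ be a second, independent source vector. From now on a prime on a function of the sources denotes evaluation at $s'$. In either vector, up to two coordinates may be held at fixed values. For functions of the sources, $O(\bullet)$ denotes a bound in every $L^p$, $p<\infty$, with constants that may depend on those values. By the moment inequality, $\varepsilon$, $\varepsilon'$, $\rho\equiv t\cdot t'$, $t_i$ and $t_i'$ are all $O(d^{-1/2})$.

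Split $X_i=L_i+Y_i$ into

$$L_i\equiv g_i(g\cdot t)-t_i,\qquad Y_i\equiv g_i\varphi(g\cdot t)-m_i/\sqrt d.$$

Apply Lemma 1 to $Z=(g\cdot t,\;g\cdot t',\;g_i)$, for which

$$y^T\Delta y=\varepsilon y_1^2+\varepsilon'y_2^2+2\rho y_1y_2+2t_iy_1y_3+2t_i'y_2y_3.$$

By (2), a factor $\varphi(y_1)$ annihilates every monomial of degree less than two in $y_1$. For $\Phi=y_3\varphi(y_1)$, only $y_1^3y_3$ survives. For $\Phi=\varphi(y_1)\varphi(y_2)$, with or without a factor $y_3^2$, only $y_1^2y_2^2$ survives. Their coefficients give

$$m_i=\tfrac12\gamma s_i\varepsilon+O(1/d), \tag{7}$$

$$\langle Y_iY_i'\rangle,\ \ \langle\varphi(g\cdot t)\varphi(g\cdot t')\rangle=\tfrac14\beta^2(\varepsilon\varepsilon'+2\rho^2)+O(d^{-3/2}). \tag{8}$$

The terms of order at most one in Lemma 1 give

$$\begin{gathered}\langle g_i^2\varphi(g\cdot t)\rangle=\tfrac12\beta\varepsilon+O(1/d),\qquad\langle X_i^2\rangle=\alpha+O(d^{-1/2}),\\ \langle X_iX_i'\rangle=O(d^{-1/2}),\qquad\langle X_iX_k\rangle=O(1/d)\quad(i\ne k).\end{gathered} \tag{9}$$

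For the last estimate take $Z=(g\cdot t,g_i,g_k)$. The first-order term vanishes because $g_i$ and $g_k$ are uncorrelated.

### Proof of Theorem 1

Let $J$ be the set of sources held fixed. Write $\mathrm E_J$ and $[\bullet,\bullet]$ for the mean and covariance over the remaining, *free*, sources. We repeatedly use Fubini's theorem in the form

$$\langle(\mathrm E_JX)^2\rangle=\mathrm E_J\mathrm E_J'\langle XX'\rangle. \tag{10}$$

Gaussian fourth moments give $\langle L_iL_i'\rangle=\rho+t_it_i'$, whose mean is $O(1/d)$. Applying (10) to $L_i$ and $Y_i$, and using (8), we obtain

$$\langle(\mathrm E_JX_i)^2\rangle=O(1/d). \tag{11}$$

**The reconstruction error.** Take $J=\emptyset$. By (3), the left side of (4) equals $[m_i,m_i]+(d/n)\langle[X_i,X_i]\rangle$. Since $\mathrm{Var}[s_i\varepsilon]=\nu/d+O(d^{-2})$, equations (7), (9) and (11) give (4).

**The distribution of the mean.** Take $J=\{i\}$. By (3) and (7), $\langle\mu_i\rangle=s_i+(\mathrm E_J-\mathrm E)m_i=s_i+O(1/d)$. Also

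$$\sqrt n\,(\mu_i-\langle\mu_i\rangle)=\frac{s_i}{\sqrt n}\sum_j(g_{ji}^2-1)+\sqrt{\frac dn}\sum_j(\mathrm E_J-\mathrm E)Y_i(g_j).$$

The last term is centered, with variance $d\,(\mathrm E_J-\mathrm E)(\mathrm E_J'-\mathrm E')\langle Y_iY_i'\rangle$. Deleting the $i$-th summands from $\varepsilon,\varepsilon',\rho$ changes (8) by $O(d^{-3/2})$, and $\mathrm E_J-\mathrm E$ annihilates the resulting main term. The variance is therefore $O(d^{-1/2})$. The CLT for the first term proves (a).

**The distribution of the variance and covariance.** Take $J=\{i,k\}$. By (3),

$$C_{ik}=[m_i,m_k]+\sqrt{d/n}\,\big([m_i,S_k]+[S_i,m_k]\big)+(d/n)[S_i,S_k]. \tag{12}$$

Its mean is $[m_i,m_k]+(d/n)\langle[X_i,X_k]\rangle$, which has the stated value by (7), (9) and (11). Define $Z_1$ by centering and rescaling the last term of (12), and $Z_2$ by rescaling the middle term.

For a random function $X$ of the sources, let $N(X)$ be the $L^2$ norm of $\langle XX'\rangle$ as a function of $(s,s')$. If $X$ and $Y$ depend on independent weights, then

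$$\langle[X,Y]^2\rangle\le N(X)N(Y). \tag{13}$$

Indeed, by (10) the left side is the inner product of $\langle YY'\rangle$ with $\langle XX'\rangle$ centered in each argument, and centering does not increase the norm. We already know that $N(L_i)$ and $N(X_i)$ are $O(d^{-1/2})$, and that $N(Y_i)=O(1/d)$.

*The term $Z_1$.* Replacing $X$ by $L$ changes the last term of (12) by $dn^{-2}\sum_{j,j'}h_{jj'}$, where

$$h_{jj'}\equiv[X_i(g_j),X_k(g_{j'})]-[L_i(g_j),L_k(g_{j'})].$$

For $j\ne j'$, this has mean zero in each of $g_j,g_{j'}$ separately, so distinct unordered pairs are uncorrelated. Its mean square is $O(d^{-3/2})$ by (13). The $h_{jj}$ are independent with bounded variance. The change thus has variance $O(\sqrt d/n^2+d^2/n^3)=o(d/n^2)$.

After the replacement, the term is $\sum_{l\text{ free}}G_{il}G_{kl}$, where $G\equiv n^{-1}\sum_jg_jg_j^T$. Given the columns of $A$ indexed by $J$, the vectors $\eta_l\equiv\sqrt n\,G_{JJ}^{-1/2}G_{Jl}\in\mathbb R^J$ are i.i.d. standard Gaussians. In particular, they are independent of those columns. Since $\langle G_{JJ}\rangle=I$, $G_{JJ}=I+O_P(n^{-1/2})$ and $d/n\to0$,

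$$Z_1=\frac1{\sqrt d}\sum_{l\text{ free}}(\eta_{li}\eta_{lk}-\delta_{ik})+o_P(1). \tag{14}$$

*The term $Z_2$.* Put $b\equiv\beta[\varepsilon,\varepsilon]/2=\beta\nu/(2d)+O(d^{-2})$. Up to centered errors of mean square $O(d^{-5/2})$,

$$[m_i,X_k]=\tfrac12\gamma s_i[\varepsilon,X_k],\qquad[\varepsilon,L_k]=\tau d^{-3/2}g_k\sum_{l\text{ free}}g_l,\qquad[\varepsilon,Y_k]=bg_k.$$

The first relation follows from (7) and (13), and the second is exact. For the third, (9) gives $\langle g_k[\varepsilon,Y_k]\rangle=b+O(d^{-3/2})$, while (8) and (10) give

$$\langle[\varepsilon,Y_k]^2\rangle=b^2+\tfrac12\beta^2\sum_{l,l'=0}^d[\varepsilon,t_lt_{l'}]^2+O(d^{-5/2}).$$

The sum has $O(d)$ nonzero terms, each $O(d^{-4})$. Expanding $\langle([\varepsilon,Y_k]-bg_k)^2\rangle$ now proves the third relation. Summing over the bases yields

$$Z_2=\frac\gamma2(s_iw_k+s_kw_i)+o_P(1),\qquad w_k\equiv\frac{\tau}{\sqrt d}\sum_{l\text{ free}}\eta_{lk}+\frac{\beta\nu}{2\sqrt n}\sum_jg_{jk}. \tag{15}$$

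The last sum is Gaussian and independent of the $\eta_l$. Linear and quadratic forms in $\eta_l$ are uncorrelated. The multivariate CLT applied to (14) and (15) proves (b).

**The distribution of the output.** Take $J=\{i\}$ and $v=v_{ii}$, so that $1/d=o(\sqrt v)$. By (3), (7) and (11), up to an error that vanishes in mean square,

$$\frac{u_i-\mu_i}{\sqrt v}=T+\kappa S_i,\qquad T\equiv\frac{\gamma s_i(\varepsilon-\mathrm E_J\varepsilon)}{2\sqrt v},\qquad\kappa^2\equiv\frac d{nv}\le\frac1\alpha.$$

The variable $T$ is zero or a multiple of a standardized i.i.d. sum, and has variance $1-\alpha\kappa^2+o(1)$. Thus $\langle\sigma_i^2\rangle/v\to1$. Both fluctuation scales in (b) are $o(v)$, so $\sigma_i^2/v\to1$ in probability.

For real $\omega$, let $\chi\equiv\mathrm E_Je^{\mathrm i\omega(T+\kappa S_i)}$. Given $s,s'$, both $S_i$ and $S_i-S_i'$ are normalized i.i.d. sums whose summands have third absolute moments $O(1)$. By (9), their variances tend in probability to $\alpha$ and $2\alpha$. Apply Lyapunov's CLT to the weights, then bounded convergence, and then the CLT to $T$:

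$$\langle\chi\rangle=\mathrm E_J\big[e^{\mathrm i\omega T}\langle e^{\mathrm i\omega\kappa S_i}\rangle\big]\to e^{-\omega^2/2},$$

$$\langle|\chi|^2\rangle=\mathrm E_J\mathrm E_J'\big[e^{\mathrm i\omega(T-T')}\langle e^{\mathrm i\omega\kappa(S_i-S_i')}\rangle\big]\to e^{-\omega^2}.$$

Hence $\langle|\chi-e^{-\omega^2/2}|^2\rangle\to0$, which proves (c). ∎

### Proof of Theorem 2

Absorb $c$ into $B$. With $\psi_j\equiv\varphi(g_j\cdot t)$ and $\Sigma\equiv\mathrm E[\psi\psi^T]\succeq\mathrm{Cov}[\psi]$, we have

$$x-\mathrm E[x]=BAs+B(\psi-\mathrm E[\psi]). \tag{16}$$

**The residual.** Since $\beta=0$, equations (8) and (10) give

$$\langle\Sigma_{jj'}^2\rangle=\mathrm E\mathrm E'\big[\langle\varphi(g\cdot t)\varphi(g\cdot t')\rangle^2\big]=O(d^{-3})\qquad(j\ne j').$$

Polynomial growth and the moment inequality give $\Sigma_{jj}\le C_0+C_0\big||g_j|^2/d-1\big|^p$ for some constants $C_0$ and $p\ge3$. The last term also has mean square $O(d^{-3})$. Thus $\Sigma=D+\Xi$, where $D$ is diagonal, $0\preceq D\preceq C_0I$, and the Frobenius norm of $\Xi$ satisfies $\|\Xi\|_F=O_P(nd^{-3/2})$.

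**The major components.** Put $\lambda\equiv\sigma_{\min}(BA)$ and $r^2\equiv\|B\Sigma B^T\|$. Since $BA=B_\parallel(A^TA)^{1/2}$ and $(d/n)A^TA\to I$, we have $r/\lambda=O_P(\theta)$.

For a unit vector $w$, equation (16) shows that the standard deviation of $w^Tx$ is within $r$ of $|A^TB^Tw|$. Therefore

$$\|\mathrm{Cov}[x]-BAA^TB^T\|\le2r\|BA\|+r^2.$$

By the min–max principle, the $d$-th eigenvalue of $\mathrm{Cov}[x]$ is at least $(\lambda-r)^2$ when $r<\lambda$, and all later eigenvalues are at most $r^2$. As $BAA^TB^T=B_\parallel A^TAB_\parallel^T$, this proves (5).

**The outputs.** Let $V\equiv\Lambda^{-1/2}P^TB$. The eigenvalue bound gives $\|V\|^2=O_P(R^2d/n)$. Write $H\equiv\mathrm E[us^T]$ in polar form, $H=(HH^T)^{1/2}Q$. Because $\mathrm{Cov}[u]=\mathrm{Cov}[s]=I$, every matrix $M$ satisfies

$$\mathrm{Cov}[u-Ms]=I-HH^T+(H-M)(H-M)^T.$$

Taking $M=H$ shows that $HH^T\preceq I$. Taking $M=Q$ and $M=VA$ then gives

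$$\mathrm{Cov}[u-Qs]=2\big(I-(HH^T)^{1/2}\big)\preceq2(I-HH^T)\preceq2V\Sigma V^T.$$

Finally, $\|V\Sigma V^T\|\le\|V\|^2(C_0+\|\Xi\|_F)$. Since $V$ has rank at most $d$, also $\mathrm{tr}[V\Sigma V^T]\le\|V\|^2(C_0d+\sqrt d\,\|\Xi\|_F)$. These two bounds give (6). ∎
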